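\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\ord}{ord}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Coexistence of $K$ Far-Field and a Few Near-Field Sources:\\
the Worst-Case Resolution Exponent Rises from $2K$ towards $3K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At noise level $\sigma$, a linear array resolves $K$ Far-Field (FF)
sources down to a worst-case angular separation of order
$\sigma^{1/\gamma}$, with $\gamma=2K-1$. We study this Angular
Resolution Limit (ARL) when up to $Q$ Near-Field (NF) sources may also
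be present. We use the Fresnel model for a sufficiently long uniform
array, with unknown signals and $\sigma\to0$. The NF ranges are unknown
and may be arbitrarily large. We prove that the exponent $\gamma$ is at
most $(3+\eps)K+C_\eps^Q$, and at least $(3-\eps)K$ once $K$ and $Q$ are
large in terms of $\eps$. It is thus $(3+o(1))K$ when $Q\to\infty$ and
$Q=o(\log K)$. For large $K$, one NF source already adds a fixed
multiple of $K$ to the exponent. If the wavefront curvature can have
either sign, the constant $3$ becomes $4$. The proof first bounds the
order of vanishing of a mixed wavefront by a method from Diophantine
approximation. It then approaches this bound with nested quadrature rules
having real nodes, and finally converts orders of vanishing into
resolution limits.
\end{abstract}

\section{Introduction}

An array often receives plane and curved wavefronts together, and many
algorithms localize near-field or mixed sources, see for instance
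\cite{LL,DFS}. Boyer, El Korso, Renaux and Marcos \cite{BERM} asked which
angular separation can be resolved in such a scene, whatever the
algorithm. They treated one FF source and one NF source with known
signals, and found an ARL of order $\sigma$ under Smith's criterion
\cite{Smith}. We study the minimax form of their question, with many
sources and unknown signals.

Two lines of work are close to ours. (1) For $K$ FF sources, the theory
started by Donoho \cite{Donoho} gives the resolution limit
$\sigma^{1/(2K-1)}$ \cite{BGY,LZ,LA}. It rests on the Vandermonde
structure, which one curved wavefront destroys. (2) For sums of
exponentials of quadratic polynomials, Wronskians give zero estimates
\cite{VP,GJ,BKLNZ}, and the resulting bound on the order of vanishing is
quadratic in the number of terms. Real Gaussians obey a linear bound,
obtained by counting sign changes under the heat flow \cite{MV}, but that
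argument does not apply to oscillating wavefronts.

One could expect each NF source to add a bounded amount to the exponent
$2K-1$, as an FF source does. We show that a single NF source adds a
multiple of $K$. We also show that the effect saturates: for any fixed
number $Q$ of NF sources the exponent is at most $(3+o(1))K$, and the
constant $3$ is approached as $Q$ grows (Theorem~\ref{main}). To our
knowledge, neither fact was known. These are worst-case statements in the
Fresnel model, for long enough arrays, and $\sigma$ tends to zero before
$K$ grows. The loss comes from sources at large but finite ranges. It
disappears for large $K$ if the NF curvatures are known to stay away from
zero.

The upper bound uses the Wronskian of products of Osgood \cite{Osgood}
and Steinmetz \cite{Steinmetz}. It is a version of the Roth--Schmidt
theorem for linear differential equations of \cite{CC,Osgood}. We prove
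it in full, because we need constants that are uniform in the sources and
no loss at a few poles of high order. The lower bound uses quadrature for
an oscillatory weight. Gaussian rules for such weights have complex nodes
\cite{DHK}, which are not directions of arrival. The main work is to make
the nodes real.

\section{Model setup}

A uniform linear array of $L$ sensors records $T$ snapshots. A
\emph{scene} is a finite set of sources $(\omega_j,\phi_j,{\bf s}_j)$,
with angle $\omega_j\in\R/2\pi\mathbb Z$, curvature $\phi_j\in\R$ and
unknown signal ${\bf s}_j\in\C^T$. We observe
\[
{\bf y}=\bar{\bf y}+{\bf e},\qquad
\bar{\bf y}=\sum_j{\bf s}_j\otimes{\bf b}(\omega_j,\phi_j),\qquad
[{\bf b}(\omega,\phi)]_\ell=e^{i(\omega\ell+\phi\ell^2)}\quad(0\le\ell<L),
\]
where ${\bf e}\sim\mathcal{CN}(0,\sigma^2{\bf I})$. As in \cite{BERM}, a
source with direction $\theta$ and range $r$ has
$\omega=-2\pi d\sin\theta/\lambda$ and
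$\phi=\pi d^2\cos^2\theta/(\lambda r)$, for sensor spacing $d$ and
wavelength $\lambda$. These four physical quantities are not used again.

A source is FF if $\phi=0$ and NF otherwise. We fix any $B>0$ and treat
two models, each with its own constant $\kappa$.
\begin{itemize}
\item In the \emph{one-sided model}, NF sources have $0<\phi\le B/L^2$,
and $\kappa=3/2$. This is the physical mixed scene. It covers all ranges
beyond a fixed fraction of the Fraunhofer distance.
\item In the \emph{two-sided model}, NF sources have
$0<|\phi|\le B/L^2$, and $\kappa=2$. It arises when the main sources
share a known nonzero curvature, which is compensated, and the others may
lie on either side of it.
\end{itemize}

Let $\mathcal S(\delta)$ be the set of scenes with at most $K$ FF sources
and at most $Q$ NF sources, with all $\|{\bf s}_j\|\ge1$, and with angles
at mutual distance at least $\delta$. The separation $\delta$ is
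\emph{resolvable} if some estimator, for every scene in
$\mathcal S(\delta)$ and with probability at least $2/3$, returns one
angle per source with errors at most $\delta/3$. We write $\ARL(\sigma)$
for the infimum of the resolvable separations.

For $z=(u,v)\in\R^2$, put $b_z(x)=e^{i(ux+vx^2)}$. A \emph{mixture} is a
finite sum $\sum c_jb_{z_j}$ with distinct $z_j$. Its terms are FF or NF
according as $v_j=0$ or not, and $v_j\ge0$ in the one-sided model. For an
entire function $f$, we denote by $\ord f$ its order of vanishing at $0$,
and we call $\mu_k(f)=i^{-k}f^{(k)}(0)$ its \emph{moments}. Thus
$\mu_k(e^{iux})=u^k$. The constant $C_\eps>1$ depends only on $\eps$ and
may increase from one statement to the next.

\section{Analytic ARL in the minimax sense}

\subsection{Upper bounds on the order of vanishing}

Colliding sources produce polynomial amplitudes. We therefore consider
\begin{equation}\label{F}
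F=\sum_jP_jb_{z_j},\qquad \deg P_j<m_j,
\end{equation}
with distinct $z_j$ and polynomials $P_j$ that are not all zero. It is
classical that the nonzero terms are linearly independent, so $F\ne0$.

\subsubsection{The classical bound}

\begin{lemma}\label{wr}
If \eqref{F} has $k$ terms, then $\ord F<\sum m_j+\binom k2$. If all
$v_j=0$, then $\ord F<\sum m_j$.
\end{lemma}

\begin{proof}
Discard the zero terms. The Wronskian of the terms is $\prod b_{z_j}$
times a nonzero polynomial of degree at most $\sum(m_j-1)+\binom k2$.
Replacing one term by $F$ shows that it has order at least $\ord F-k+1$.
If all $v_j=0$, then $F$ solves a linear differential equation of order
$\sum m_j$ with constant coefficients.
\end{proof}

\subsubsection{A bound of Roth's type}

\begin{proposition}\label{roth}
Let $0<\eps\le1$ and let $q,h\ge1$ be integers. Suppose that the terms of
\eqref{F} are divided into
\begin{itemize}
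\item \emph{light} terms, with $v_j=0$ and $\sum m_j=p$;
\item at most $q$ \emph{heavy} terms, with $v_j=0$ and $\sum m_j=m$;
\item at most $q$ \emph{curved} terms, with $v_j\ne0$ and $m_j\le h$,
where $v_j>0$ in the one-sided model.
\end{itemize}
Then $\ord F+1\le m+(\kappa+\eps)p+C_\eps^q\,h$.
\end{proposition}

\begin{proof}
If all curved terms vanish, Lemma~\ref{wr} suffices. Otherwise number the
nonzero ones $1,\dots,k$. Put $N=\ord F+1$.

\emph{Step 1: a small linear form.} Let
$\hat f(\xi)=\sum_{n\ge0}\mu_n(f)\xi^{-n-1}$, a formal series. The degree
of a Laurent series in $1/\xi$ is its largest exponent of $\xi$, so
$\deg\hat F=-N$. We have $\widehat{xf}=i\hat f'$ and
$\widehat{-if'}=\xi\hat f-f(0)$. Hence $\hat b_{(u,0)}=1/(\xi-u)$, and
for a curved term the series $y_j=\hat b_{z_j}$ satisfies
\begin{equation}\label{ode}
y_j'=\theta_j'y_j-\frac1{2iv_j},\qquad
\theta_j(\xi)=\frac{\xi^2/2-u_j\xi}{2iv_j}.
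\end{equation}
Repeated use of these rules gives
\[
\hat F=\sum_{j\le k}A_jy_j+r .
\]
Here the $A_j$ are nonzero polynomials of degree less than $h$. The
function $r$ is rational, of degree at most $h$, and its only poles are
at the light and heavy $u_j$, with orders at most $m_j$.

Consider the one-sided model, and let a bar denote conjugation of
coefficients. Put $z_{k+j}=(u_j,-v_j)$ and $A_{k+j}=\bar A_j$, so that
$y_{k+j}=\bar y_j$. Since $v_j>0$, the $2k$ polynomials $\theta_j$ are
distinct. Since the $u_j$ are real, $r$ and $\bar r$ have the same poles.
Let $d=\lfloor p/2\rfloor$. As $2d+2>p$, there are polynomials
$\alpha,\beta$ of degree at most $d$, not both zero, such that
$\chi=\alpha r+\beta\bar r$ has no light pole.

In the two-sided model we add no points. We take $d=p$,
$\alpha=\prod_{\rm light}(\xi-u_j)^{m_j}$, $\beta=0$ and $\chi=\alpha r$.
In both models $\deg\chi\le d+h$, the poles of $\chi$ are heavy, and
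\begin{equation}\label{small}
\deg\Big(\alpha\sum_{j\le k}A_jy_j+\beta\sum_{j>k}A_jy_j+\chi\Big)\le d-N .
\end{equation}

\emph{Step 2: a differential ring.} Introduce one indeterminate $Y_j$ for
each $y_j$. Let $\mathcal A$ be the ring of finite formal sums
$\sum a(\xi)Y^{\bf n}e^\theta$, where $a$ is rational, ${\bf n}$ is a
multi-index and $\theta$ is a polynomial with $\theta(0)=0$. We
differentiate in $\mathcal A$ by imposing \eqref{ode} on $Y_j$. With
$\partial_j=\partial/\partial Y_j$, we have
\begin{equation}\label{comm}
(\partial_jX)'=\partial_j(X')-\theta_j'\,\partial_jX\qquad(X\in\mathcal A).
\end{equation}

We claim that every nonzero ideal closed under differentiation contains
$1$. The argument is the standard one for the Ostrowski--Kolchin theorem
\cite{Kolchin}. Take $X\ne0$ in the ideal with least degree in $Y$, and
then with fewest monomials $Y^{\bf n}e^\theta$ of that degree. After
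multiplication by a unit, one of these is $Y^{\bf n}$, with coefficient
$1$. By minimality,
\[
X'=\Big(\sum_j n_j\theta_j'\Big)X .
\]
Note that a nonzero rational function cannot have a nonzero polynomial as
logarithmic derivative. If ${\bf n}=0$, this forces $X=1$.

If some $n_j>0$, keep the part of $X$ with $\theta=0$, which satisfies
the same equation. Apply $\partial_l$ to it $n_l$ times for each $l\ne j$,
and apply $\partial_j$ to it $n_j-1$ times. By \eqref{comm} we obtain,
up to a constant factor, an element
$X_1=Y_j+\sum_{l\ne j}a_lY_l+a_0$ with $X_1'=\theta_j'X_1$. Then
$a_l'=(\theta_j'-\theta_l')a_l$, so $a_l=0$ for $l\neq 0,j$, and
$a_0'-1/(2iv_j)=\theta_j'a_0$. Comparing pole orders shows that $a_0$ is
a polynomial, and comparing degrees gives a contradiction. The claim
follows.

Sending each $Y_j$ to an entire solution of \eqref{ode} therefore embeds
$\mathcal A$ in the field of meromorphic functions. Hence $\mathcal A$
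has no zero divisors, and elements that are linearly independent over
$\C$ have a nonzero Wronskian.

\emph{Step 3: products.} Put $Z_1=\sum_{j\le k}A_jY_j$,
$Z_2=\sum_{j>k}A_jY_j$ and $\Lambda=\alpha Z_1+\beta Z_2+\chi\ne0$. Let
$S_t$ be the $\C$-span of the products of $t$ elements of the list
$1,Z_1,Z_2,A_1e^{\theta_1},A_2e^{\theta_2},\dots$, which has at most
$g=2q+3$ members. For a large integer $\lambda$ depending only on $\eps$,
\[
\dim S_{\lambda g}\le\binom{\lambda g+g}{g}\le(e(\lambda+1))^g
<(1+\eps)^{\lambda g}.
\]
Since $\dim S_0=1$, some $t<\lambda g$ has
$\dim S_{t+1}\le(1+\eps)\dim S_t$. Put
\[
\mathcal V=\alpha S_{t+1}+\beta S_{t+1}+\chi S_t,\qquad
n=\dim S_t,\qquad V=\dim\mathcal V .
\]
Then $t,V\le C_\eps^q$. Also $V/n\le3+2\eps$, and $V/n\le2+\eps$ if
$\beta=0$. In both models $(V/n)d\le(\kappa+\eps)p$.

\emph{Step 4: two estimates of one Wronskian.} Choose a basis of
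$\mathcal V$ among the elements $\alpha M$, $\beta M$, $\chi M$, where
$M$ denotes a product as above. At most $n$ of its members have the form
$\chi M$. Its Wronskian is $We^\theta$ for some $\theta$ and some nonzero
$W\in\C(\xi)[Y]$.

By \eqref{comm}, the derivation $e^{\theta_j}\partial_j$ commutes with
differentiation. It preserves $S_1$, hence $\mathcal V$, so it multiplies
the Wronskian by its trace on $\mathcal V$. It is nilpotent there, and so
$\partial_jW=0$. Thus $W\in\C(\xi)$. Denominators occur only in the
columns of the $\chi M$, and in each such column they are cleared by
$\prod_{\rm heavy}(\xi-u_j)^{m_j+V}$. Therefore
\[
\deg W\ge-n(m+qV).
\]

The space $\mathcal V$ contains $\Lambda S_t$, of dimension $n$. Take a
second basis made of $n$ elements $\Lambda M$ and $V-n$ members of the
first. This multiplies $W$ by a nonzero constant. Now substitute $y_j$
for $Y_j$, keeping the exponentials formal. Each basis element becomes an
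exponential times a series of degree at most $d+(t+1)h$. For the
$\Lambda M$, this bound improves by $N$, by \eqref{small}. Each
differentiation raises the degree by at most one. Hence
\[
\deg W\le-nN+V\big(d+(t+1)h+V\big).
\]
Together, the two estimates give
$N\le m+(\kappa+\eps)p+qV+5((t+1)h+V)$.
\end{proof}

\subsection{Mixtures with a high order of vanishing}

In this subsection, $\F=\C$ in the one-sided model and $\F=\R$ in the
two-sided model. We put $\nu=\dim_\R\F$, so that $\kappa=1+1/\nu$.

\subsubsection{A confining weight}

Let $\Gamma$ be the contour formed by $[-1,1]$ and the two arcs
$\xi^2=\tau-i(\tau-1)$, $\tau\ge1$, oriented from left to right.

\begin{lemma}\label{weight}
For each integer $J\ge0$ there is an even real polynomial $w$, whose
zeros are real and outside $[-1,1]$, such that
\[
e^{-J\xi^2/2}\le w(\xi)\le e^{-J\xi^2/4}\ \text{ on }[-1,1],\qquad
|w(\xi)e^{-i\xi^2}|\le e^{1-J/5-\tau/2}\ \text{ on the arcs}.
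\]
\end{lemma}

\begin{proof}
On the arcs $|e^{-i\xi^2}|=e^{1-\tau}$, so $w=1$ works for $J=0$. To pass
from $J$ to $J+1$, multiply $w$ by $g_n=(1-\xi^2/4n)^n$. On $[-1,1]$ this
factor lies between $e^{-\xi^2/2}$ and $e^{-\xi^2/4}$. On the arcs
$|g_n|\le e^{\sqrt2\tau/4}$ for every $n$. Since $\sqrt2/4<1/2$ and $w$
is a polynomial, the new bound holds for $\tau\ge\tau_0$, with $\tau_0$
independent of $n$. For $1\le\tau\le\tau_0$, $g_n$ converges uniformly to
$e^{-\xi^2/4}$, so $|g_n|\le e^{-1/5}$ for large $n$.
\end{proof}

\subsubsection{A quadrature rule with real nodes}

For $s>0$, rotating the contour gives
\[
\int_\Gamma e^{i\xi x-is\xi^2}\,d\xi=c_s\,b_{(0,1/4s)}(x),\qquad
c_s=\sqrt{\pi/(is)} .
\]
Let $E_s$ be this function in the one-sided model. In the two-sided model
let $E_s=\frac12(c_sb_{(0,1/4s)}+\bar c_sb_{(0,-1/4s)})$. Define an
$\F$-linear form on $\F[\xi]$ by $\cL(\xi^k)=\mu_k(E_s)$. Then $\cL(U)$
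is $\int_\Gamma Ue^{-is\xi^2}d\xi$ in the first model, and the real part
of this integral in the second.

\begin{lemma}\label{nodes}
For each integer $\lambda\ge1$ there is a polynomial $w$ as in
Lemma~\ref{weight} with the following property. Let $s$ be a positive
multiple of $2\lambda$ and let $d=\nu s+s/\lambda$. Then
\[
\Phi:R\mapsto\big(\cL(Rw^s\xi^k)\big)_{0\le k<s}
\]
maps the real polynomials of degree at most $d$ onto $\F^s$, and its
kernel contains a nonzero polynomial with $d$ distinct zeros in
$(-1,1)\setminus\{0\}$.
\end{lemma}

\begin{proof}
Here $C$ denotes absolute constants. Note that $d$ is even and $d\le3s$.
Take $J\ge1$, put $\rho=J^{-1/2}$, and for $U=\sum U_k\xi^k$ define
\[
\|U\|^2=\sum|U_k|^2\rho^{2k},\qquad |U|_\infty=\max|U_k|,\qquad
\langle R,U\rangle=\frac1\rho\int_{-1}^1RUw^s\,d\xi .
\]
For polynomials of degree at most $3s$,
\begin{equation}\label{norms}
\|RU\|\ge C^{-s}\|R\|\|U\|,\qquad
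\langle|R|,|U|\rangle\ge C^{-s}\|R\|\|U\|.
\end{equation}
Indeed, after rescaling to $\rho=1$, the norm $\|U\|$ lies between the
Mahler measure of $U$ and $2^{\deg U}$ times that measure, which is
multiplicative. For the second inequality, use $w^s\ge e^{-s/2}$ on
$[-\rho,\rho]$ and expand $RU$ in the Legendre polynomials of this
interval.

\emph{Step 1.} For $P\in\F[\xi]$ of degree less than $s$ and real $\xi$,
put $H_P=\Re(Pe^{-is\xi^2})$. We construct a real polynomial $\Pi P$ of
degree less than $d$, depending $\R$-linearly on $P$, such that
\begin{equation}\label{Pi}
\begin{split}
|P|_\infty&\le C^s\rho^{-2s}\|\Pi P\|,\\
|H_P-\Pi P|&\le C^s\rho^{s/\lambda}\max(1,|\xi|/\rho)^d\,\|\Pi P\|
\quad\text{on }[-1,1].
\end{split}
\end{equation}

If $\F=\R$, let $\Pi P$ be $P$ times the part of degree less than
$s/\lambda$ of the Taylor series of $\cos(s\xi^2)$. Then
$\|P\|\le C^s\|\Pi P\|$ by \eqref{norms}, and
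$|H_P-\Pi P|\le e^s|\xi|^{s/\lambda}|P(\xi)|$. This gives \eqref{Pi}.

If $\F=\C$, let $\Pi P$ be the part of degree less than $d$ of the Taylor
series of $H_P$. Its first $2s$ coefficients have modulus at most
$M=\rho^{-2s}\|\Pi P\|$. Write $P=P_0(\zeta)+\xi P_1(\zeta)$, with
$\zeta=\xi^2$ and $\deg P_j<s/2$. Since
$2H_Pe^{is\zeta}=P+\bar Pe^{2is\zeta}$, the first $s$ coefficients in
$\zeta$ of $P_j+\bar P_je^{2is\zeta}$ are at most $2e^sM$. Differentiate
$s/2$ times in $\zeta$, which removes $P_j$, and multiply by
$(2is)^{-s/2}e^{-2is\zeta}$. Reading the first $s/2$ coefficients gives
\[
\big|(1+\partial_\zeta/2is)^{s/2}\bar P_j\big|_\infty\le2e^{3s}M .
\]
On polynomials of degree less than $s/2$, the operator
$\partial_\zeta/2s$ has norm at most $1/4$ for $|\cdot|_\infty$. Hence
$|P|_\infty\le C^sM$. Finally $|H_P-\Pi P|\le se^s|P|_\infty|\xi|^d$,
which gives \eqref{Pi}.

\emph{Step 2.} For real $R$ of degree at most $d$, we have
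\begin{equation}\label{err}
\Big|\frac1\rho\Re\,\cL(Rw^sP)-\langle R,\Pi P\rangle\Big|
\le C^s\big(\rho^{s/\lambda}+\rho^{-6s}e^{-Js/5}\big)\|R\|\|\Pi P\|.
\end{equation}
To see this, use $|R(\xi)|\le C^s\max(1,|\xi|/\rho)^d\|R\|$. The first
term comes from $[-1,1]$, by \eqref{Pi}, Lemma~\ref{weight} and
$\int_\R\max(1,|t|)^{6s}e^{-st^2/4}dt\le C^s$. The second comes from the
arcs. There $|d\xi|\le d\tau$ and
$|RP|\le C^s\rho^{-5s}\tau^{2s}\|R\|\|\Pi P\|$, while
$\int_1^\infty\tau^{2s}e^{-s\tau/2}d\tau\le C^s$.

Fix $J$ so large that, for every $s\ge1$, the coefficient of
$\|R\|\|\Pi P\|$ in \eqref{err} is less than the coefficient $C^{-s}$ in
\eqref{norms}.

\emph{Step 3.} If $\Phi$ were not onto, some $P\ne0$ would satisfy
$\Re\,\cL(Rw^sP)=0$ for all $R$. By \eqref{Pi}, $\Pi$ is injective. Taking
$R=\Pi P$ then contradicts \eqref{norms} and \eqref{err}.

Let $\mathcal U$ be the orthogonal complement, for $\|\cdot\|$, of the
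range of $\Pi$ in the real polynomials of degree less than $d$. It has
dimension $d-\nu s$. The conditions $\Phi R=0$ and
$\langle R,\mathcal U\rangle=0$ are $d$ real linear equations, so they
have a solution $R\ne0$. Suppose that $R$ changes sign fewer than $d$
times in $(-1,1)$. Then $RU\ge0$ on $[-1,1]$ for some $U\ne0$ of degree
less than $d$. Write $U=\Pi P+U_1$ with $U_1\in\mathcal U$. We get
$\|\Pi P\|\le\|U\|$ and $\langle R,U\rangle=\langle R,\Pi P\rangle$,
which again contradicts \eqref{norms} and \eqref{err}.

So every nonzero solution has $d$ simple zeros in $(-1,1)$. In particular
it has degree exactly $d$, and is unique up to a factor. The equations
are invariant under $\xi\mapsto-\xi$ and $d$ is even, so $R$ is even. As
its zeros are simple, $R(0)\ne0$.
\end{proof}

\subsubsection{Nesting the rule}

The $d$ zeros of $R$ gain $s$ extra orders, but the multiple zeros of
$w^s$ use many sources and gain nothing. We now replace each multiple
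zero by a small copy of the whole construction.

Call a mixture \emph{separated} if its angles $u_j$ are distinct, except
that a term with $v>0$ may share its angle with one term with $v<0$. Say
that $(p,q)$ \emph{reaches} $N$ if there is a family of separated
mixtures $f_\mu$, indexed by $\mu$ near $0$ in $\F^N$, with these
properties:
\begin{itemize}
\item $f_\mu$ has at most $p$ FF terms and at most $q$ NF terms, whose
amplitudes (possibly zero) and positions are smooth in $\mu$;
\item all moments of $f_\mu$ lie in $\F$, and the first $N$ form the
vector $\mu$.
\end{itemize}
A pair that reaches $N$ reaches every smaller positive integer. By the
Vandermonde determinant, $(N,0)$ reaches $N$.

Take $w,s,d$ as in Lemma~\ref{nodes}. Let $a_1,\dots,a_r$ be the distinct
zeros of $w$, with multiplicities $k_1,\dots,k_r$. Let $q_*$ be the
number of terms of $E_s$, which is $1$ or $2$.

\begin{lemma}\label{step}
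If $(p_l,q_l)$ reaches $k_ls$ for each $l$, then
$(d+\sum p_l,\ q_*+\sum q_l)$ reaches $N=s+d+s\deg w$.
\end{lemma}

\begin{proof}
For $k<N$ put $\cL_\mu(\xi^k)=\cL(\xi^k)+\mu_k$. Since $\Phi$ is onto,
the polynomial of Lemma~\ref{nodes} extends to a smooth family of real
polynomials $R_\mu$ with $\cL_\mu(R_\mu w^s\xi^k)=0$ for $k<s$. For $\mu$
in a small closed ball, the $d$ zeros $u_j(\mu)$ of $R_\mu$ are smooth,
distinct and in $(-1,1)\setminus\{0\}$.

On polynomials of degree less than $N$, the form $\cL_\mu$ vanishes on
the multiples of $R_\mu w^s$. By Hermite interpolation, it is a
combination of the values at the $u_j(\mu)$ and of the derivatives of
order less than $k_ls$ at the $a_l$. The coefficients lie in $\F$ and are
smooth in $\mu$. The form $U\mapsto U^{(n)}(a)$ gives the moments of
$(ix)^ne^{iax}$. Hence $\mu$ is the vector of the first $N$ moments of
\begin{equation}\label{rule}
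\sum_{j=1}^dc_j(\mu)e^{iu_j(\mu)x}+\sum_{l=1}^rP_{l,\mu}(x)e^{ia_lx}-E_s(x),
\end{equation}
where $c_j(\mu)\in\F$, and $P_{l,\mu}$ is a polynomial of degree less
than $k_ls$ with moments in $\F$.

Fix $l$, put $m=k_ls$, and let $f_{\mu'}$ be a family that reaches $m$.
For $0<t\le1$, replace $P_{l,\mu}(x)$ by
\[
A\,t^{1-m}f_{\mu'}(tx),\qquad
\mu'_k=A^{-1}t^{m-1-k}\mu_k(P_{l,\mu})\quad(k<m).
\]
The constant $A>0$ is taken so large that $\mu'$ stays in a compact
subset of the domain of the family. This replacement preserves the first
$m$ moments of $P_{l,\mu}$. Each later moment is $O(t)$, together with
its first derivatives in $\mu$.

After doing this for every $l$, \eqref{rule} becomes a mixture with the
required numbers of terms and with moments in $\F$. It is separated for
small $t$, because the new angles tend to the $a_l$, which lie outside
$[-1,1]$. The map from $\mu$ to its first $N$ moments tends to the
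identity in $C^1$ as $t\to0$. For small $t$, this map has a smooth right
inverse near $0$, and we reparametrize by that inverse.
\end{proof}

\begin{proposition}\label{low}
For each $\eps>0$ there is $q$ such that, for all large $p$, some nonzero
separated mixture with at most $p$ FF and $q$ NF terms has order at least
$(\kappa-\eps)p$. There is also an absolute $\eta>0$ such that, in the
one-sided model with $q=1$, the order $(1+\eta/2)p$ is attained or
exceeded for all large $p$.
\end{proposition}

\begin{proof}
Put $\nu'=\nu+1/\lambda$. Given $N$, apply Lemma~\ref{step} with the
least admissible $s$ such that $s(1+\nu'+\deg w)\ge N$. By induction on
$n$, the pair $(\alpha_nN+O(1),q_n)$ reaches $N$ for every $N$, where
\[
\alpha_0=1,\quad\alpha_{n+1}=\frac{\nu'+\alpha_n\deg w}{1+\nu'+\deg w},
\qquad q_0=0,\quad q_{n+1}=q_*+rq_n .
\]
The $O(1)$ term does not depend on $N$. A small nonzero vector
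$\mu=(0,\dots,0,\mu_{N-1})$ gives a mixture of order exactly $N-1$. So
$p$ FF terms and $q_n$ NF terms give order at least $p/\alpha_n-O(1)$.
Now $1/\alpha_n\to1+1/\nu'$, which tends to $\kappa$ as
$\lambda\to\infty$. For the last assertion take $\lambda=n=1$, for which
$\alpha_1<1$ and $q_1=1$.
\end{proof}

\subsection{Derivation of the ARL}

\subsubsection{A stability inequality}

Put $z=(L\omega,L^2\phi)$, so that
$[{\bf b}(\omega,\phi)]_\ell=b_z(\ell/L)$, and let
$\|f\|_L^2=L^{-1}\sum_{0\le\ell<L}|f(\ell/L)|^2$. In the next statement
only one term is isolated. The others may collide at arbitrary rates.

\begin{proposition}\label{stab}
Let $0<\eps\le1$, $p,q\ge1$ and $\gamma=(\kappa+\eps)p+C_\eps^qq^3$.
There are $L_0$ and $c>0$, depending only on $p,q,B,\eps$, with the
following property. Let $L\ge L_0$ and $0<\Delta\le1$. Let
$f=\sum c_jb_{z_j}$ be a mixture with at most $p$ FF and $q$ NF terms,
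with all $|v_j|\le B$, and with
$\operatorname{dist}(u_1-u_j,2\pi L\mathbb Z)\ge\Delta$ for $j\ne1$. Then
\[
\|f\|_L\ge c\,\Delta^\gamma|c_1| .
\]
If all NF terms have $|v_j|\ge B_0>0$, the same holds with
$\gamma=\max\{p,\binom{q+1}2\}-1$, with $L_0$ and $c$ depending also on
$B_0$.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of such mixtures with $L\to\infty$ and
$\|f\|_L/(\Delta^\gamma|c_1|)\to0$. All limits refer to this sequence,
and we pass to subsequences finitely many times. We may assume that the
number and the types of the terms are fixed, and that all $c_j\ne0$.

\emph{Step 1: clusters.} We may assume that each
$\operatorname{dist}(u_j-u_k,2\pi L\mathbb Z)$ is bounded or tends to
infinity. Boundedness divides the indices into \emph{packets}. Shifts of
the $u_j$ by multiples of $2\pi L$ do not change the samples. After such
shifts, each packet has an angle $u^*$ such that $z_j-(u^*,0)$ converges
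for all its indices. The indices of a packet with the same limit form a
\emph{root cluster}.

For a cluster $G$, let $D_G$ be its diameter for the metric
$|u-u'|+|v-v'|^{1/2}$. Let $z_G=(u_G,v_G)$ be one of its points, chosen
FF if possible. If $|G|\ge2$, we may assume that the rescaled points
\[
\big((u_j-u_G)/D_G,\ (v_j-v_G)/D_G^2\big),\qquad j\in G,
\]
converge. The indices with a common limit $\zeta_H$ form a new cluster
$H$, called a \emph{child} of $G$. There are at least two children, and
$D_H/D_G\to0$. We continue down to single points.

Put $N_G=1$ for a single point. Otherwise let $N_G-1$ be the largest
order of a nonzero sum $\sum_HP_Hb_{\zeta_H}$ over the children, with
$\deg P_H<N_H$.

\emph{Step 2: $N_G-1\le\gamma$.} Let $G$ have $p_G$ FF and $q_G$ NF
points. By Lemma~\ref{wr} and induction, $N_G\le\binom{|G|+1}2$ always,
and $N_G\le p_G$ if $q_G=0$. Under the assumption $|v_j|\ge B_0$, no
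cluster contains both types, so this settles that case.

In general, put $E=C_\eps^qq^2$. We show by induction that
\begin{equation}\label{NG}
N_G\le(\kappa+\eps)p_G+Eq_G .
\end{equation}
This is already known if $p_G=0$ or $q_G=0$. Otherwise $v_G=0$. Call a
child light if $q_H=0$, curved if the second coordinate of $\zeta_H$ is
nonzero, and heavy in the remaining case. A curved child has only NF
points, so $N_H\le q^2$. In the one-sided model the second coordinate of
its $\zeta_H$ is positive. If no child is curved, Lemma~\ref{wr} gives
$N_G\le\sum N_H$, and \eqref{NG} follows. If some child is curved,
Proposition~\ref{roth} gives
\[
N_G\le\sum_{\rm heavy}N_H+(\kappa+\eps)\sum_{\rm light}p_H+E .
\]
The heavy children then contain at most $q_G-1$ NF points, so \eqref{NG}
follows again. Because the heavy terms have coefficient $1$, the factor
$\kappa$ does not compound from one scale to the next.

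\emph{Step 3: passing between scales.} Write
\[
g_G(x)=\sum_{j\in G}c_jb_{z_j-z_G}(x)=\sum_kg_{G,k}x^k,\qquad
M_G(R)=\max_{k<N_G}|g_{G,k}|R^k .
\]
We prove two facts by induction, along subsequences.
\begin{enumerate}
\item[(i)] If $RD_G\to0$, then $g_G(Rx)/M_G(R)$ converges locally
uniformly on $\C$ to a nonzero polynomial of degree less than $N_G$.
\item[(ii)] Each child $H$ satisfies $M_H(1/D_G)=O(M_G(1/D_G))$.
\end{enumerate}
Both are trivial for a single point. Otherwise put
$M=\max_HM_H(1/D_G)$. By (i) for the children, $g_G(x/D_G)/M$ converges
to a nonzero sum $\sum P_Hb_{\zeta_H}$ with $\deg P_H<N_H$. Its order is
less than $N_G$, so $M=O(M_G(1/D_G))$. This is (ii). By Cauchy's
estimates, $|g_{G,k}|\le CD_G^kM_G(1/D_G)$ for all $k$. Hence, when
$RD_G\le1$,
\[
|g_{G,k}|R^k\le C(RD_G)^{k+1-N_G}M_G(R),
\]
which gives (i).

\emph{Step 4: the samples.} Let $M_*$ be the maximum of $M_G(1)$ over the
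root clusters. These have $D_G\to0$. By (i), for each packet the sum
$M_*^{-1}\sum c_jb_{z_j-(u^*,0)}$ converges to an entire function $F$, and
at least one of these limits is nonzero. Summation by parts shows that
the cross terms between packets tend to zero, because their angles $u^*$
move apart modulo $2\pi L$. Therefore
\[
\|f\|_L^2/M_*^2\longrightarrow\sum_{\rm packets}\int_0^1|F(x)|^2dx>0 .
\]
Let $G_0\supset\dots\supset G_n=\{1\}$ be the chain of clusters
containing $1$. Put $D_k=D_{G_k}$ and $D_{-1}=1$. For $0\le k<n$,
(ii) and Step 2 give
\[
M_{G_{k+1}}(1/D_k)\le CM_{G_k}(1/D_k)
\le C(D_{k-1}/D_k)^\gamma M_{G_k}(1/D_{k-1}).
\]
Since $D_{n-1}\ge\Delta$, it follows that
$|c_1|=O(\Delta^{-\gamma}M_*)=O(\Delta^{-\gamma}\|f\|_L)$. This is a
contradiction.
\end{proof}

\subsubsection{The exponent of the ARL}

\begin{theorem}\label{main}
Let $0<\eps<1$. Recall that $2\kappa=3$ in the one-sided model and
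$2\kappa=4$ in the two-sided model. The following bounds hold for all
small enough $\sigma$, with positive constants $c,C$ that may depend on
all parameters except $\sigma$.
\begin{enumerate}
\item[(a)] For all $K,Q\ge1$ and $L\ge L_0(K,Q,B,\eps)$,
\[
\ARL(\sigma)\le C\sigma^{1/\gamma_+},\qquad
\gamma_+=(2\kappa+\eps)K+C_\eps^Q .
\]
\item[(b)] There are $K_\eps$ and $Q_\eps$ such that, for $K\ge K_\eps$,
$Q\ge Q_\eps$ and every $L$,
\[
\ARL(\sigma)\ge c\,\sigma^{1/\gamma_-},\qquad
\gamma_-=(2\kappa-\eps)K .
\]
\item[(c)] For all large $K$, every $Q\ge1$ and every $L$, the lower
bound holds with $\gamma_-=(2+\eta)K$, where $\eta>0$ is absolute.
\item[(d)] If NF sources are restricted to $|\phi|\ge B_0/L^2$ with
$B_0>0$, and $L\ge L_0(K,Q,B,B_0)$, the upper bound holds with
$\gamma_+=\max\{2K,Q(2Q+1)\}-1$.
\end{enumerate}
In particular, if $Q\to\infty$ with $Q=o(\log K)$, the exponents in (a)
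and (b) can both be taken equal to $(2\kappa+o(1))K$.
\end{theorem}

\begin{proof}
\emph{(a) and (d).} Choose $A$ such that $\|{\bf e}\|<A\sigma$ with
probability at least $2/3$. Fix a sequence of scenes in
$\mathcal S(\delta)$ whose noise-free signals are dense among those of
$\mathcal S(\delta)$. The estimator returns the angles of the first one
at distance less than $A\sigma$ from ${\bf y}$. If $\|{\bf e}\|<A\sigma$,
such a scene exists, and its signal is within $2A\sigma$ of the true one.

Suppose that a source of one of these two scenes has no source of the
other within angular distance $\delta/3$. In some snapshot its amplitude
has modulus at least $T^{-1/2}$. Apply Proposition~\ref{stab} to the
difference of the scenes in that snapshot, with $p=2K$, $q=2Q$,
$\Delta=\delta/3$ and $\eps/2$ in place of $\eps$. After enlarging
$C_\eps$, we get $\delta^{\gamma_+}=O(\sigma)$. This is false for
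$\delta=C\sigma^{1/\gamma_+}$ with $C$ large. For this $\delta$, each
source has a partner within $\delta/3$ in the other scene. The partner is
unique, because each scene has separation at least $\delta$. So $\delta$
is resolvable.

\emph{(b) and (c).} Proposition~\ref{low}, with $p=2K$ and $\eps/2$,
gives a separated mixture $f=\sum c_jb_{z_j}$ of order $n\ge\gamma_-$. It
has at most $2K$ FF terms and at most $q$ NF terms, with $q$ independent
of $K$. We put $Q_\eps=q$ in (b), and $q=1$ in (c). Discard the zero
terms and normalize so that all $|c_j|\ge1$. For large $K$,
Lemma~\ref{wr} shows that some FF term remains.

Divide the terms between two scenes. Each receives at most $K$ FF terms.
The terms with $v_j>0$ go to the first scene, and those with $v_j<0$ to
the second. Give term $j$ the parameters
$(\omega_j,\phi_j)=(tu_j,t^2v_j)$. Give it the signal $(c_j,0,\dots,0)$
in the first scene, or the opposite signal in the second.

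There is $c'>0$ such that, for small $t$ and every $\delta\le c't$, both
scenes lie in $\mathcal S(\delta)$, and each FF angle is at distance at
least $\delta$ from all angles of the other scene. No answer is then
correct for both scenes. The nonzero entries of the difference of their
signals are $f(t\ell)=O(t^n)$. If $t$ is a small enough multiple of
$\sigma^{1/n}$, the two Gaussian laws are at total variation distance
less than $1/3$. No estimator can then succeed with probability $2/3$
under both, so $\ARL(\sigma)\ge c't\ge c\,\sigma^{1/\gamma_-}$.
\end{proof}

\section{Numerical illustrations}

The gain in order can be checked by hand on a small example. The
wavefront $e^{ivx^2}$ has moments $1,0,-2iv,0,-12v^2,\dots$ Take the
four angles $u_j=1,2,-4,-10$, which are the zeros of
\[
R(\xi)=\xi^4+11\xi^3-92\xi+80,
\]
and choose amplitudes $c_j$ that match the first four moments. The fifth
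is matched exactly when $-12v^2+80=0$. For $v=\sqrt{20/3}$ we obtain
\[
e^{ivx^2}-\sum_{j=1}^4c_je^{iu_jx}=O(x^5),
\]
whereas a nonzero sum of five plane waves has order at most $4$.

With exponent $\gamma$, halving the separation asymptotically costs about
$6\gamma$ dB of signal-to-noise ratio. The table collects the resulting
laws for long enough arrays. They describe the limit $\sigma\to0$, and we
make no claim about the noise level at which they set in.

\begin{center}
\begin{tabular}{lll}
\hline
Sources besides the $K$ FF sources & Exponent & Cost of halving\\
\hline
None \cite{BGY,LZ,LA} & $2K-1$ & about $12K$ dB\\
One-sided, $Q\to\infty$, $Q=o(\log K)$ & $(3+o(1))K$ & about $18K$ dB\\
Two-sided, $Q\to\infty$, $Q=o(\log K)$ & $(4+o(1))K$ & about $24K$ dB\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

In the Fresnel model, a vanishing proportion of sources at unknown finite
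ranges changes the leading term of the worst-case resolution exponent.
For long enough arrays, with $Q\to\infty$ and $Q=o(\log K)$, that term is
$3K$ instead of $2K$. In the one-sided lower bound, one of the two
indistinguishable scenes has only FF sources, so the mere possibility of
NF sources is enough to cause the loss. We have not determined the exact
constant for a fixed $Q$, nor the exponent when $Q$ is comparable to $K$.

\end{document}
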